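\documentclass[10pt,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{definition}{\textbf{Definition}}

\newcommand{\rank}{\operatorname{\mathbf{rank}}}
\newcommand{\col}{\operatorname{\mathbf{col}}}
\newcommand{\diag}{\operatorname{\mathbf{diag}}}
\newcommand{\Axx}{A_{\mathbf{xx}}}
\newcommand{\Axv}{A_{\mathbf{xv}}}
\newcommand{\Azx}{A_{\mathbf{zx}}}
\newcommand{\Azv}{A_{\mathbf{zv}}}
\newcommand{\Bx}{B_{\mathbf{x}}}
\newcommand{\Bz}{B_{\mathbf{z}}}
\newcommand{\Cx}{C_{\mathbf{x}}}
\newcommand{\Cv}{C_{\mathbf{v}}}
\newcommand{\Du}{D_{\mathbf{u}}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\src}{\mathsf{S}}
\newcommand{\snk}{\mathsf{T}}
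\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\done}{\hspace*{\fill}$\Diamond$}

\begin{document}

\title{\Large\bf Network Flow Criteria for Constructing a Causal/Impulse Free NDS with Rank Constrained Subsystem Connections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies when given linear time invariant descriptor subsystems can be assembled into a causal/impulse free networked dynamic system (NDS) by static connections. Each block of the connection matrix has a prescribed rank bound, which covers every directed topology among the subsystems. For each of the two standard rank conditions, constructibility is shown to be decided by four ranks per subsystem and one maximum flow, with or without local static output feedbacks. The two conditions can be met together whenever they can be met separately. This corrects and extends Zhou's criteria for unconstrained connections, and answers a question left open with them. When each nonzero gain is charged the price of its link, a cheapest impulse free design is obtained from a minimum cost flow, and needs only the gains $\pm1$. For an NDS with as many equations as states, the least number of impulse modes is given by a convex cost flow. One further longest path computation then decides, with neither rank condition assumed, whether there are connections whose causality survives small admissible perturbations. Without this robustness requirement, causal constructibility is NP-hard even for one subsystem.
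\end{abstract}

\section{Introduction}

A descriptor model keeps the algebraic constraints of a plant alongside its dynamics. The price is that a continuous time model may respond with impulses, and a discrete time model may depend on future inputs \cite{Dai}. Both defects can be created or removed by connecting subsystems to one another. The designer of a networked dynamic system (NDS) therefore needs to know whether the available subsystems and links permit an NDS without them.

For a lumped model, rank tests for causality and impulse freeness are classical \cite{Dai,HM,IT}. Generic causality is studied with graphs in \cite{YL}, and impulse modes under centralized and decentralized output feedback in \cite{YW1,YW2}. The work closest to the present one is that of Zhou \cite{Zhou}. It singles out two rank conditions, called Conditions I and II, and asks when each can be achieved by an unconstrained subsystem connection matrix (SCM). Its Theorems 3 and 4 answer with tests on individual subsystems, and the simultaneous satisfaction of the two conditions is left open. As Section III shows, these tests are necessary but not sufficient. They also take no account of missing or narrow links, and do not cover a causal NDS that violates both conditions.

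Several general tools bear on this problem. Anderson and Clements \cite{AC} characterize rank deficiency under decentralized feedback by a rank test for each subset of the stations. Park and Sahai \cite{PS} relate these tests to a min-cut max-flow theorem for linear networks, and linear algebraic versions of Menger's theorem are given in \cite{Weaver}. The cut formula in Theorem 1 below belongs to this family. If all nonzero system parameters are free, a generic rank is a number of disjoint paths \cite{Woude}. If fixed and free entries coexist, generic ranks and determinant degrees can be computed in polynomial time by Murota's theory of mixed matrices \cite{Murota}, which applies (valuated) matroid intersection to the rows and columns of the whole model. Thus polynomial time computability of these generic quantities, for an SCM with a given zero pattern, is not claimed as new here.

The contribution of this paper is that, for arbitrary numerical subsystems and arbitrary rank bounds on the links, all the linear algebra can be completed inside the subsystems. What remains is an ordinary flow or path problem on at most $2N+2$ nodes, where $N$ is the number of subsystems. Specifically, the following results are obtained.
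\begin{itemize}
\item Conditions I and II, separately or together, are achievable exactly when certain local tests hold and certain arcs can be saturated by a flow (Theorem 2). Local static output feedbacks only change the local ranks, by an explicit rule (Corollary 2).
\item The least cost of achieving Condition I is that of a minimum cost flow. It is attained by one-to-one wires with gains $\pm1$ (Theorem 3).
\item For a square NDS, the least number of impulse modes is determined (Theorem 4). So is the constructibility of a robustly causal NDS, without recourse to Conditions I and II (Theorem 5). If robustness is dropped, the latter problem becomes NP-hard (Theorem 6).
\end{itemize}

Section II gives the model and some preliminary results. Section III treats Conditions I and II, and Section IV treats the situations that these conditions do not reach. Section V concludes, and the longer proofs are collected in an appendix.

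As for notation, $\diag\{\cdot\}$ and $\col\{\cdot\}$ arrange blocks diagonally and vertically. $X[\cI,\cJ]$ is the submatrix of $X$ with rows $\cI$ and columns $\cJ$, and a colon selects all indices. FCR and FRR abbreviate full column rank and full row rank. Empty matrices are allowed, and a $0\times0$ determinant equals $1$. The degree of a rational function is that of its numerator minus that of its denominator, with $\deg 0=-\infty$. The degree of a rational matrix is the largest degree of its entries, and the matrix is proper if this degree is at most zero.

\section{NDS Model and Some Preliminary Results}

The model is that of \cite{Zhou}. For $i=1,\dots,N$, the subsystem $\mathbf\Sigma_i$ and the connections obey
\begin{equation}
\begin{bmatrix}E(i)\delta(x(t,i))\\ z(t,i)\\ y(t,i)\end{bmatrix}
=\begin{bmatrix}\Axx(i)&\Axv(i)&\Bx(i)\\ \Azx(i)&\Azv(i)&\Bz(i)\\ \Cx(i)&\Cv(i)&\Du(i)\end{bmatrix}
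\begin{bmatrix}x(t,i)\\ v(t,i)\\ u(t,i)\end{bmatrix},
\qquad v(t)=\Phi z(t).
\label{eq:model}
\end{equation}
Here $\delta$ is the time derivative or the forward shift, and all matrices are real. The state is $x$, the external input and output are $u$ and $y$, and the internal ones are $v$ and $z$. Their dimensions are $n_x(i)$, $n_u(i)$ and so on. The matrix $E(i)$ has $n_e(i)$ rows and may be rectangular. Omitting the index $i$ means stacking for signals, summing for dimensions, and forming the block diagonal matrix for matrices.

The SCM $\Phi$ is well-posed if $I-\Azv\Phi$ is invertible. The NDS then satisfies $E\delta(x)=Ax+Bu$ with
\begin{equation}
[A\;\;B]=[\Axx\;\;\Bx]+\Axv\Phi(I-\Azv\Phi)^{-1}[\Azx\;\;\Bz].
\label{eq:lumped}
\end{equation}
Let $\Phi(i,j)$ be the block of $\Phi$ that maps $z(t,j)$ to $v(t,i)$.

\begin{definition}
Let integers $0\le c(i,j)\le\min\{n_v(i),n_z(j)\}$ be given. An SCM is \emph{admissible} if $\rank\Phi(i,j)\le c(i,j)$ for all $i,j$. It is \emph{feasible} if it is also well-posed. The set of admissible SCMs is denoted by $\mathcal A$. A property holds for \emph{almost all} SCMs if it holds on a relatively open dense subset of $\mathcal A$.
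\end{definition}

In other words, $\mathbf\Sigma_j$ may send at most $c(i,j)$ scalar signals to $\mathbf\Sigma_i$. The value $0$ forbids the link, and the largest value leaves it unconstrained. In \cite{Zhou} all links are unconstrained.

Let the columns of $U(i)$ and $V(i)$ be bases of the null spaces of $E^T(i)$ and $E(i)$, respectively. The two conditions of \cite{Zhou} read as follows.
\begin{itemize}
\item Condition I: $U^TAV$ is of FCR.
\item Condition II: $[E\;\;B]$ is of FRR, or equivalently, $U^TB$ is of FRR.
\end{itemize}
The NDS is \emph{square} if $n_e=n_x$, and \emph{regular} if moreover $\det(sE-A)\not\equiv0$. A regular NDS has $\rank E-\deg\det(sE-A)$ impulse modes. The next lemma collects known facts \cite{Dai,HM,IT}; see also \cite[Lemma 1]{Zhou}.

\begin{lemma}
A continuous time NDS is impulse free if and only if Condition I holds. A square NDS satisfies Condition I if and only if it is regular and has no impulse mode. A regular discrete time NDS is causal if and only if $(sE-A)^{-1}B$ is proper. Condition I is sufficient for this, and is also necessary when Condition II holds.
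\label{lem:known}
\end{lemma}

A standard genericity argument is used repeatedly.

\begin{lemma}
Consider finitely many polynomials in the entries of $\Phi$, none of which vanishes identically on $\mathcal A$. Then almost all SCMs are feasible and make all these polynomials nonzero.
\label{lem:generic}
\end{lemma}

\noindent\textbf{Proof:} Add $\det(I-\Azv\Phi)$ to the list; it equals $1$ at $\Phi=0$. Write each $\Phi(i,j)$ as a product of two free matrices with inner dimension $c(i,j)$. This gives a polynomial map from a Euclidean space onto $\mathcal A$. Each listed polynomial becomes a nonzero polynomial on that space, so their product is nonzero on a dense subset. The image of this subset is dense in $\mathcal A$. It is relatively open, being the set where a continuous function is nonzero. \done

\medskip
A \emph{routing} is an integer matrix $f$ with $0\le f(i,j)\le c(i,j)$. Put
\[
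\alpha_j(f)=\sum_i f(i,j),\qquad \beta_i(f)=\sum_j f(i,j).
\]
A \emph{wiring} of type $f$ is a set of positions in $\Phi$, with $f(i,j)$ of them in the block $\Phi(i,j)$ and at most one in each row and column. Gains $\varphi_1,\dots,\varphi_k$ are placed at these positions, and zeros elsewhere. The resulting SCM is always admissible.

Let $\cI=\bigcup_i\cI_i$ and $\cJ=\bigcup_i\cJ_i$, where $\cI_i$ and $\cJ_i$ are sets of coordinates of $z(t,i)$ and $v(t,i)$. The triple $(f,\cI,\cJ)$ is \emph{matched} if $f$ is a routing with $|\cI_i|=\alpha_i(f)$ and $|\cJ_i|=\beta_i(f)$ for all $i$.

Every matrix whose rank or determinant is needed below has the form
\begin{equation}
\Omega(\Phi)=K+L\Phi(I-\Azv\Phi)^{-1}M,
\qquad\text{with local data}\quad
P(i)=\begin{bmatrix}K(i)&L(i)\\ M(i)&\Azv(i)\end{bmatrix}.
\label{eq:omega}
\end{equation}
Here $K$, $L$ and $M$ are block diagonal, with possibly rectangular blocks. Any submatrix of $\Omega(\Phi)$ has this form too. Let $p_i(\cI_i,\cJ_i)$ be the determinant of the submatrix of $P(i)$ formed by all rows and columns of $K(i)$, the rows $\cI_i$ and the columns $\cJ_i$. It is set to zero if this submatrix is not square.

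\begin{lemma}
Let $K$ be square, and let the entries of $K$, $L$ and $M$ be real polynomials in $s$. Then $\pi(\Phi)=\det(I-\Azv\Phi)\det\Omega(\Phi)$ is a polynomial in $s$ and $\Phi$ with the following properties.
\begin{enumerate}
\item For each admissible $\Phi$, it is a real linear combination of the products $\prod_i p_i(\cI_i,\cJ_i)$ belonging to matched triples.
\item For each matched triple there is a wiring of type $f$ on which $\pi$ is affine in each gain, and on which the coefficient of $\varphi_1\cdots\varphi_k$ is $\pm\prod_i p_i(\cI_i,\cJ_i)$.
\end{enumerate}
\label{lem:expansion}
\end{lemma}

\section{Constructibility with Constrained Connections}

Let the matrices $P(i)$ be real and constant. Define four local ranks
\[
\rho_0(i)=\rank K(i),\quad \rho_v(i)=\rank[K(i)\;\;L(i)],\quad
\rho_z(i)=\rank\col\{K(i),M(i)\},\quad \rho_{vz}(i)=\rank P(i),
\]
and from them three nonnegative integers
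\[
a(i)=\rho_z(i)-\rho_0(i),\qquad b(i)=\rho_v(i)-\rho_0(i),\qquad
\theta(i)=\rho_{vz}(i)-\rho_v(i)-\rho_z(i)+\rho_0(i).
\]
Form a flow network $\mathcal N$ with a source $\src$, a sink $\snk$, and an input node $i^-$ and an output node $i^+$ for each subsystem. Its arcs and their capacities are
\[
\src\to i^+:\ a(i),\qquad i^-\to\snk:\ b(i),\qquad i^-\to i^+:\ \theta(i),\qquad j^+\to i^-:\ c(i,j).
\]
Arcs of the last kind are called link arcs. Let $\kappa$ be the value of a maximum flow. For $\cV,\cZ\subseteq\{1,\dots,N\}$, let $\rho(i;\cV,\cZ)$ be $\rho_0(i)$, $\rho_v(i)$, $\rho_z(i)$ or $\rho_{vz}(i)$, according as $i$ lies in neither set, only in $\cV$, only in $\cZ$, or in both.

\begin{theorem}
The largest rank of $\Omega(\Phi)$ over feasible SCMs is attained by almost all SCMs, and equals
\begin{equation}
\sum_i\rho_0(i)+\kappa
=\min_{\cV,\cZ}\Big\{\sum_i\rho(i;\cV,\cZ)+\sum_{i\notin\cV,\;j\notin\cZ}c(i,j)\Big\}.
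\label{eq:cut}
\end{equation}
\label{thm:rank}
\end{theorem}

By (\ref{eq:lumped}), the matrices $U^TAV$ and $U^TB$ have the form (\ref{eq:omega}), with the respective local data
\[
P_{I}(i)=\begin{bmatrix}U^T(i)\Axx(i)V(i)&U^T(i)\Axv(i)\\ \Azx(i)V(i)&\Azv(i)\end{bmatrix},\qquad
P_{II}(i)=\begin{bmatrix}U^T(i)\Bx(i)&U^T(i)\Axv(i)\\ \Bz(i)&\Azv(i)\end{bmatrix}.
\]
The quantities derived from them carry the subscripts $I$ and $II$. The main constructibility criterion can now be stated.

\begin{theorem}
Let the subsystems and the bounds $c(i,j)$ be arbitrary.
\begin{enumerate}
\item Some feasible SCM satisfies Condition I if and only if $\col\{U^T(i)\Axx(i),\Azx(i)\}V(i)$ is of FCR for every $i$, and $\kappa_I=\sum_i a_I(i)$.
\item Some feasible SCM satisfies Condition II if and only if $U^T(i)[\Bx(i)\;\;\Axv(i)]$ is of FRR for every $i$, and $\kappa_{II}=\sum_i b_{II}(i)$.
\item Some feasible SCM satisfies both conditions if and only if the requirements in 1) and 2) both hold. In that case almost all SCMs do so, and they give a regular and causal/impulse free NDS if $n_e=n_x$.
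\end{enumerate}
\label{thm:main}
\end{theorem}

\noindent\textbf{Proof:} The source arcs form a cut, so $\sum_i\rho_0(i)+\kappa\le\sum_i\rho_z(i)$, with equality exactly when $\kappa=\sum_i a(i)$. Next, $\sum_i\rho_z(i)$ is at most the number of columns of $K$, with equality exactly when every $\col\{K(i),M(i)\}$ is of FCR. Theorem \ref{thm:rank} for $P_I(i)$ therefore gives 1). The same argument with the sink arcs, $\rho_v(i)$ and the rows of $K$ gives 2). Finally, two open dense subsets of $\mathcal A$ have an open dense intersection. Together with Lemma \ref{lem:known}, this gives 3). \done

\medskip
Part 3) answers the question in \cite[Section V]{Zhou} on meeting both conditions at once. Part 1) has a simple reading. Subsystem $\mathbf\Sigma_i$ exposes $a_I(i)$ algebraic variables that it cannot determine itself. It offers $b_I(i)$ spare algebraic equations, and it can relay $\theta_I(i)$ further signals instantaneously. Each undetermined variable must be routed to a spare equation of its own.

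\begin{corollary}
If all links are unconstrained, then $\kappa=\min\{\sum_i a(i),\sum_i b(i)\}$. If self connections are forbidden and all other links are unconstrained, then
\[
\kappa=\min\Big\{\sum_i a(i),\ \sum_i b(i),\ \min_k\sum_{i\ne k}[a(i)+b(i)+\theta(i)]\Big\}.
\]
\label{cor:complete}
\end{corollary}

The FCR and FRR requirements of Theorem \ref{thm:main} are equivalent to the tests in \cite[Theorems 3 and 4]{Zhou}. Hence, even for unconstrained links, those tests must be supplemented respectively by
\[
\sum_i a_I(i)\le\sum_i b_I(i)\qquad\text{and}\qquad \sum_i b_{II}(i)\le\sum_i a_{II}(i).
\]
Neither inequality is automatic. Take one subsystem with scalar signals, in which $\Azx=1$ and all other coefficients, including $E$, vanish. It passes the first test, yet $U^TAV=0$ for every $\Phi$. If instead $\Axv=1$ is the only nonzero coefficient, the second test is passed, yet $B=0$ for every $\Phi$. The discrepancy arises because the dimension hypothesis of \cite[Lemma 2]{Zhou} is not checked when that lemma is applied.

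The relay capacities matter once links are missing. Forbid self connections and consider the scalar subsystems
\[
\mathbf\Sigma_1:\ 0=v_1,\quad z_1=x_1;\qquad\qquad
\mathbf\Sigma_2:\ \delta(x_2)=v_2,\quad z_2=x_2+dv_2 .
\]
Here $a_I(1)=b_I(1)=1$ and $a_I(2)=b_I(2)=0$. The local test and the inequality for Condition I hold for every $d$. However, $\kappa_I=\theta_I(2)$, so Condition I is achievable exactly when $d\ne0$.

The flow also yields an optimal design. Suppose that each nonzero entry of $\Phi(i,j)$ has a price $w(i,j)>0$. Unit prices correspond to seeking a sparsest SCM.

\begin{theorem}
Assume that some feasible SCM satisfies Condition I. The least cost of such an SCM equals the least cost of a flow of value $\sum_i a_I(i)$ in $\mathcal N_I$, where the link arcs have unit costs $w(i,j)$ and the other arcs are free. It is attained on a wiring for which Condition I holds with \emph{every} well-posed choice of nonzero gains. Some choice of gains in $\{-1,1\}$ is well-posed, and so is every choice with $\max_l|\varphi_l|\cdot\max_i\|\Azv(i)\|_2<1$.
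\label{thm:cost}
\end{theorem}

The proof is constructive. Once the flow is known, each subsystem selects the coordinates to be wired by Gaussian elimination on its own matrix $P_I(i)$.

Consider next the local feedbacks $u(t,i)=F(i)[y(t,i)+\gamma(t,i)]$ of \cite{Zhou}, where $I-F(i)\Du(i)$ is invertible and $\gamma$ is the new external input. Put $G(i)=(I-F(i)\Du(i))^{-1}F(i)$. Since $u=G(\Cx x+\Cv v+\gamma)$, the feedback changes $P_*(i)$ into $\bar P_*(i)+X(i)G(i)Y_*(i)$ for $*=I,II$. With the index $i$ suppressed,
\[
X=\begin{bmatrix}U^T\Bx\\ \Bz\end{bmatrix},\quad
\bar P_I=P_I,\quad Y_I=[\Cx V\;\;\Cv],\quad
\bar P_{II}=\begin{bmatrix}0&U^T\Axv\\ 0&\Azv\end{bmatrix},\quad Y_{II}=[I\;\;\Cv].
\]
Each of the four local ranks refers to a submatrix $P'$ of $\bar P_*(i)$. Let $X'$ consist of the corresponding rows of $X(i)$, and $Y'$ of the corresponding columns of $Y_*(i)$. Replace that local rank by
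\begin{equation}
\hat\rho=\min\big\{\rank[P'\;\;X'],\ \rank\col\{P',Y'\}\big\},
\label{eq:hat}
\end{equation}
and let $\hat\kappa_*$ be the resulting maximum flow value.

\begin{corollary}
Local feedbacks and an SCM that is feasible for the closed-loop subsystems can achieve Condition I if and only if $\sum_i\hat\rho_{0,I}(i)+\hat\kappa_I=n_x-\rank E$. They can achieve Condition II if and only if $\sum_i\hat\rho_{0,II}(i)+\hat\kappa_{II}=n_e-\rank E$. They can achieve both if and only if both equalities hold.
\label{cor:feedback}
\end{corollary}

\section{Impulse Modes and Causality Beyond Conditions I and II}

In this section the NDS is square, although its subsystems may be rectangular. When Condition I is out of reach, two questions remain. One is how many impulse modes are unavoidable. The other is whether the NDS can still be made causal.

Attach to each subsystem the matrix
\[
Q_i(s)=\begin{bmatrix}\Axx(i)-sE(i)&\Bx(i)&\Axv(i)&0\\ \Azx(i)&\Bz(i)&\Azv(i)&I\end{bmatrix},
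\]
and label its four block columns by $x,u,v,z$. For an integer vector $m=(m_x,m_u,m_v,m_z)$, let $h_i(m)$ be the largest degree of a determinant formed from all rows of $Q_i$ and $m_g$ columns of each block $g$. Put $h_i(m)=-\infty$ if there is no nonzero determinant of this kind. Define
\begin{equation}
\Delta=\max_{f}\ \sum_i h_i\big(n_x(i),\,0,\,\beta_i(f),\,n_z(i)-\alpha_i(f)\big),
\label{eq:delta}
\end{equation}
where $f$ ranges over all routings.

\begin{theorem}
Let $n_e=n_x$. Some feasible SCM makes the NDS regular if and only if $\Delta>-\infty$. The least number of impulse modes of such an NDS is $\rank E-\Delta$, and almost all SCMs attain it. Moreover, (\ref{eq:delta}) is a minimum cost flow problem on $2N$ nodes with convex arc costs.
\label{thm:modes}
\end{theorem}

Causality can result from exact cancellations among the gains, which an implementation cannot maintain. This motivates the next notion.

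\begin{definition}
An admissible SCM is \emph{robustly causal} if all admissible SCMs in some neighbourhood of it are well-posed and give a regular and causal NDS.
\end{definition}

A feasible SCM satisfying Condition I is robustly causal, since FCR survives small perturbations. The notion therefore includes every NDS whose causality can be certified through Conditions I and II.

Suppose that $\Delta>-\infty$. Fix an optimal routing $f^*$ in (\ref{eq:delta}), and let $m^*(i)$ be the corresponding argument of $h_i$. With $\chi_g$ denoting the unit vector of the coordinate $g$, define
\[
\ell_i(g,g')=h_i\big(m^*(i)+\chi_g-\chi_{g'}\big)-h_i\big(m^*(i)\big).
\]
Construct a directed graph $\mathcal G$ on the nodes $\src$, $\snk$, $i^-$, $i^+$, with parallel arcs allowed. For subsystem $\mathbf\Sigma_i$, identify the labels $u,x,v,z$ with the nodes $\src,\snk,i^-,i^+$, in this order. The arcs are as follows.
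\begin{itemize}
\item Subsystem $\mathbf\Sigma_i$ contributes a \emph{local arc} $g\to g'$ of length $\ell_i(g,g')$ whenever $g\ne g'$ and this length is finite. Necessarily $g\ne x$ and $g'\ne u$, so there are at most seven such arcs.
\item There is a \emph{forward arc} $j^+\to i^-$ if $f^*(i,j)<c(i,j)$, and a \emph{backward arc} $i^-\to j^+$ if $f^*(i,j)>0$. Both have length zero.
\end{itemize}
Let $\Lambda$ be the length of a longest path from $\src$ to $\snk$, with $\Lambda=-\infty$ if there is no path.

\begin{theorem}
Let $n_e=n_x$. If $\Delta>-\infty$, then $\mathcal G$ has no cycle of positive length, and $\deg[(sE-A)^{-1}B]=\Lambda$ for almost all SCMs. A discrete time NDS has a robustly causal SCM if and only if $\Delta>-\infty$ and $\Lambda\le0$. In that case almost all SCMs are robustly causal.
\label{thm:robust}
\end{theorem}

As an illustration, let $\mathbf\Sigma_1$ be the delay $x_1(t+1)=u(t)$, $z_1=x_1$. Let $\mathbf\Sigma_2$ be the advance $0=v_2-x_2$, $x_2(t+1)=x_3(t)$, and allow one link from $\mathbf\Sigma_1$ to $\mathbf\Sigma_2$. Conditions I and II fail for every gain. The longest path is $\src\to1^+\to2^-\to\snk$, with length $-1+0+1=0$. Hence the NDS is robustly causal.

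Evaluating $h_i(m)$ is a valuated matroid intersection problem for the columns of $Q_i$ and a partition matroid. It involves $\mathbf\Sigma_i$ alone and takes polynomial time for rational data \cite[Section 5.2]{Murota}. Only $O(n_v(i)+1)$ values are needed. One minimum cost flow and one run of the Bellman--Ford algorithm \cite{AMO} then complete the test, which is therefore polynomial. Unless $\mathrm P=\mathrm{NP}$, no polynomial test exists without the robustness requirement.

\begin{theorem}
It is NP-hard to decide whether some feasible SCM makes a discrete time NDS with integer data regular and causal. This remains so when $N=1$, the SCM is unconstrained, $\Azv=0$, and every SCM gives a regular NDS.
\label{thm:hard}
\end{theorem}

The reduction is from the partition problem, a familiar source of hardness in control \cite{BT}. Theorem \ref{thm:hard} imposes no stability requirement, and so concerns a different problem from the recent hardness results for static output feedback stabilization \cite{Lofberg,ACNT}.

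\section{Concluding Remarks}

With rank bounds on the blocks of the SCM, a subsystem affects the achievability of Condition I or II only through its dimensions and four ranks. A maximum flow combines these numbers into an exact criterion, and a minimum cost flow gives a cheapest design for Condition I. For a square NDS, local determinant degrees play the same role for the number of impulse modes and for robust causality. Causality without robustness is NP-hard to decide.

The criteria rely on the freedom to choose which coordinates a link connects, and to choose different links independently. They do not cover entrywise zero patterns inside a block, or tied gains as in symmetric and Laplacian couplings. The cheapest SCM satisfying Conditions I and II together is also not determined here.

\renewcommand{\theequation}{a.\arabic{equation}}
\setcounter{equation}{0}

\section*{Appendix: Proofs of the Technical Results}

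\pf{Lemma \ref{lem:expansion}}
Write $W=\Azv$. A Schur complement with respect to $I-\Phi W$ gives the first equality in
\begin{equation}
\pi(\Phi)=\det\begin{bmatrix}K&L\\ -\Phi M&I-\Phi W\end{bmatrix}
=\sum_{|\cI|=|\cJ|}(-1)^{|\cI|}\det\Phi[\cJ,\cI]\,
\det\begin{bmatrix}K&L[:,\cJ]\\ M[\cI,:]&W[\cI,\cJ]\end{bmatrix}.
\label{eq:CB}
\end{equation}
If $K$ is invertible, the middle expression equals $\det K\det(I-\Phi(W-MK^{-1}L))$. Expanding in principal minors and applying the Cauchy--Binet formula gives the second equality. It is a polynomial identity in the entries of the matrices, so it holds for every square $K$.

After permuting rows and columns, the last matrix in (\ref{eq:CB}) is block diagonal with one block per subsystem. It is singular unless all these blocks are square. Its determinant is therefore $\pm\prod_i p_i(\cI_i,\cJ_i)$.

Each term in the Leibniz expansion of $\det\Phi[\cJ,\cI]$ comes from a bijection between $\cJ$ and $\cI$. For each $i,j$, the bijection pairs a subset $\cJ_{ij}\subseteq\cJ_i$ with a subset $\cI_{ij}\subseteq\cI_j$. The terms with the same subsets add up to $\pm\prod_{i,j}\det\Phi[\cJ_{ij},\cI_{ij}]$. If $\det\Phi[\cJ,\cI]\ne0$, one of these products is nonzero. Then $f(i,j)=|\cJ_{ij}|\le\rank\Phi(i,j)\le c(i,j)$ defines a matched triple. This proves 1).

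Given a matched triple, choose a bijection that pairs exactly $f(i,j)$ elements of $\cJ_i$ with elements of $\cI_j$. Its pairs form a wiring of type $f$. Each nonzero minor of the resulting SCM is, up to sign, a product of distinct gains. Only $\det\Phi[\cJ,\cI]$ contains all of them. Now 2) follows from (\ref{eq:CB}). \done

\pf{Theorem \ref{thm:rank}}
Choose a nonsingular submatrix of $K(i)$ of order $\rho_0(i)$ as a pivot. Its Schur complement in $P(i)$ has the form
\begin{equation}
\begin{bmatrix}0&L'\\ M'&W'\end{bmatrix},\qquad \rank L'=b(i),\quad \rank M'=a(i),
\label{eq:schur}
\end{equation}
and has rank $a(i)+b(i)+\theta(i)$. The zero block shows that $\theta(i)\ge0$.

Describe a cut of $\mathcal N$ by the set $\cV$ of those $i$ with $i^-$ on the source side, and the set $\cZ$ of those $i$ with $i^+$ on the sink side. Its capacity is
\[
\sum_{i\in\cZ}a(i)+\sum_{i\in\cV}b(i)+\sum_{i\in\cV\cap\cZ}\theta(i)+\sum_{i\notin\cV,\;j\notin\cZ}c(i,j).
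\]
The equality in (\ref{eq:cut}) is thus the max-flow min-cut theorem \cite{AMO}.

\emph{Upper bound.} Let $\Phi$ be feasible, and let $\Omega(\Phi)[\mathcal R,\mathcal C]$ be nonsingular. Let $\mathcal R_i$ be the part of $\mathcal R$ belonging to $\mathbf\Sigma_i$. Apply part 1) of Lemma \ref{lem:expansion} to this submatrix. It gives a matched triple for which every $p_i(\cI_i,\cJ_i)$ is a nonzero minor of $P(i)$, of order $|\mathcal R_i|+\alpha_i(f)$.

Fix $\cV$ and $\cZ$. From the matrix of the $i$-th minor, delete the rows $\cI_i$ if $i\notin\cZ$, and the columns $\cJ_i$ if $i\notin\cV$. Each deleted row or column lowers the rank by at most one, and what remains has rank at most $\rho(i;\cV,\cZ)$. Summation over $i$ yields
\[
\sum_i\rho(i;\cV,\cZ)\ \ge\ |\mathcal R|+\sum_{j\in\cZ}\alpha_j(f)-\sum_{i\notin\cV}\beta_i(f)
\ \ge\ |\mathcal R|-\sum_{i\notin\cV,\;j\notin\cZ}f(i,j).
\]
Since $f(i,j)\le c(i,j)$, the rank of $\Omega(\Phi)$ is at most the value in (\ref{eq:cut}).

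\emph{Lower bound.} Take any integer flow of value $\kappa$. Denote its values on $\src\to i^+$, $i^-\to\snk$ and $i^-\to i^+$ by $\sigma_i$, $\tau_i$ and $\vartheta_i$. Its values on the link arcs form a routing $f$ with
\[
\alpha_i(f)=\sigma_i+\vartheta_i,\qquad \beta_i(f)=\tau_i+\vartheta_i .
\]

In (\ref{eq:schur}), reduce the first block row to $b(i)$ independent rows and the first block column to $a(i)$ independent columns. This does not change the rank. Then keep only $\tau_i$ of these rows and $\sigma_i$ of these columns. The resulting matrix has rank at least $\sigma_i+\tau_i+\theta(i)$.

Choose $\tau_i$ independent columns in what remains of $L'$, and $\sigma_i$ independent rows in what remains of $M'$. Together with the kept rows and columns, they give a submatrix of order $\sigma_i+\tau_i$, which is nonsingular because of the zero block. A nonsingular submatrix whose order is below the rank has a nonzero Schur complement, so it can be enlarged by one row and one column while staying nonsingular. Do this $\vartheta_i\le\theta(i)$ times. The added rows and columns lie in the second block row and column, as the first ones are exhausted.

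Restoring the pivot gives a nonsingular submatrix of $P(i)$. It uses $\rho_0(i)+\tau_i$ rows and $\rho_0(i)+\sigma_i$ columns of $K(i)$, a set $\cI_i$ of $\alpha_i(f)$ further rows, and a set $\cJ_i$ of $\beta_i(f)$ further columns. Since $\sum_i\sigma_i=\sum_i\tau_i=\kappa$, the selected rows and columns of $K$ define a square submatrix of $\Omega(\Phi)$ of order $\sum_i\rho_0(i)+\kappa$. By part 2) of Lemma \ref{lem:expansion}, its polynomial $\pi$ has a nonzero coefficient of $\varphi_1\cdots\varphi_k$ on a wiring of type $f$. By Lemma \ref{lem:generic}, this submatrix is nonsingular for almost all SCMs. \done

\pf{Corollary \ref{cor:complete}}
Any flow on $j^+\to i^-$ is at most $a(j)+\theta(j)=\rho_{vz}(j)-\rho_v(j)\le n_z(j)$. Likewise it is at most $b(i)+\theta(i)\le n_v(i)$. An unconstrained link may hence be given infinite capacity. If all links are unconstrained, a finite cut requires $\cV$ or $\cZ$ to contain all indices. The smallest such cuts have capacities $\sum_i b(i)$ and $\sum_i a(i)$. Forbidding self connections adds precisely the finite cuts with $\cV=\cZ=\{i:i\ne k\}$. \done

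\pf{Theorem \ref{thm:cost}}
Let a feasible $\Phi$ satisfy Condition I, and apply Theorem \ref{thm:main} with $c(i,j)$ lowered to $\rank\Phi(i,j)$. This gives a flow of value $\sum_i a_I(i)$ whose value on $j^+\to i^-$ is at most $\rank\Phi(i,j)$. A rank does not exceed the number of nonzero entries. Hence $\Phi$ costs at least as much as a cheapest flow.

Conversely, take a cheapest flow, which can be chosen integer. The proof of Theorem \ref{thm:rank} turns it into a wiring of the same cost, and a square submatrix of $U^TAV$ that uses all columns. The associated $\pi$ is affine in each gain and contains the monomial $\varphi_1\cdots\varphi_k$.

Suppose that $\pi$ contained another monomial, and set the gains absent from that monomial to zero. Both $\pi$ and $\det(I-\Azv\Phi)$ would remain nonzero polynomials in the other gains. Some feasible SCM would then satisfy Condition I at a strictly lower cost, contradicting the first paragraph. So $\pi$ is a nonzero multiple of $\varphi_1\cdots\varphi_k$, and Condition I holds for all well-posed nonzero gains.

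The polynomial $\det(I-\Azv\Phi)$ is affine in each gain and equals $1$ when all gains vanish. An affine function that is nonzero at $0$ cannot vanish at both $1$ and $-1$. The gains can therefore be changed from $0$ to $\pm1$, one at a time, with this determinant staying nonzero. The last assertion holds because $\|\Phi\|_2=\max_l|\varphi_l|$ on a wiring, so that $\|\Azv\Phi\|_2<1$. \done

\pf{Corollary \ref{cor:feedback}}
Apply Theorem \ref{thm:rank} and Corollary \ref{cor:complete} with one block, zero feedthrough and an unconstrained link. They show that the largest rank of $P'+X'G(i)Y'$ is the number in (\ref{eq:hat}), and that it is attained on an open dense set of matrices $G(i)$. Thus one $G(i)$ attains all eight maxima of $\mathbf\Sigma_i$ and makes $I+G(i)\Du(i)$ invertible. It is realized by $F(i)=(I+G(i)\Du(i))^{-1}G(i)$, for which $I-F(i)\Du(i)=(I+G(i)\Du(i))^{-1}$.

The right side of (\ref{eq:cut}) is nondecreasing in each local rank. These feedbacks therefore maximize the achievable ranks of both $U^TAV$ and $U^TB$. By Theorem \ref{thm:rank}, almost all SCMs then attain both maxima. It remains to note that $U^TAV$ has $n_x-\rank E$ columns and $U^TB$ has $n_e-\rank E$ rows. \done

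\medskip
The next two proofs use an exchange inequality. It is an instance of known properties of valuated matroids \cite{DW} and their aggregations \cite[Chapter 6]{DCA}. A short direct proof is included.

\begin{lemma}
Let $h_i(m)$ and $h_i(m')$ be finite, and let $m_g>m'_g$. Then there is a label $g'$ with $m_{g'}<m'_{g'}$ such that
\[
h_i(m)+h_i(m')\le h_i(m-\chi_g+\chi_{g'})+h_i(m'+\chi_g-\chi_{g'}).
\]
\label{lem:exchange}
\end{lemma}

\noindent\textbf{Proof:} Let $T$ be real and block diagonal, with four square blocks conforming to the block columns of $Q_i$. For a column set $\cB$ of size $n_e(i)+n_z(i)$, put
\[
D(\cB)=\det (Q_iT)[:,\cB]=\sum_{\tilde\cB}\det Q_i[:,\tilde\cB]\,\det T[\tilde\cB,\cB].
\]
The sum runs over the sets $\tilde\cB$ with the same block counts as $\cB$. The factors $\det T[\tilde\cB,\cB]$ are nonzero polynomials in the entries of $T$, and no two of them share a monomial. Hence $T$ can be chosen so that every $\deg D(\cB)$ equals the value of $h_i$ at the block counts of $\cB$.

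Let $\cB$ and $\cB'$ consist of the leading columns of each block, with counts $m$ and $m'$. Take $e\in\cB\setminus\cB'$ in block $g$. The Grassmann--Pl\"ucker identity states that
\[
D(\cB)D(\cB')=\sum_{e'\in\cB'\setminus\cB}\pm D(\cB-e+e')\,D(\cB'+e-e').
\]
Some term on the right has at least the degree of the left side. The block $g'$ containing its $e'$ satisfies $m_{g'}<m'_{g'}$, because leading columns were chosen. \done

\pf{Theorem \ref{thm:modes}}
Select a set $\mathcal C$ of $n_x$ columns of $[A-sE\;\;B]$. The resulting square matrix has the form (\ref{eq:omega}), up to a column permutation, with
\[
K=[\Axx-sE\;\;\Bx][:,\mathcal C],\qquad L=\Axv,\qquad M=[\Azx\;\;\Bz][:,\mathcal C].
\]
By part 1) of Lemma \ref{lem:expansion}, for each feasible $\Phi$ the degree of its determinant is at most the maximum of $\sum_i\deg p_i(\cI_i,\cJ_i)$ over matched triples. If this maximum is finite, part 2) shows that the coefficient of the corresponding power of $s$ in $\pi$ does not vanish identically on $\mathcal A$. By Lemma \ref{lem:generic}, the bound is attained for all $\mathcal C$ at once on an open dense set $\mathcal A_0\subseteq\mathcal A$ of feasible SCMs.

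Up to sign, $p_i(\cI_i,\cJ_i)$ is the determinant of $Q_i$ on the following columns: those of $\mathcal C$ belonging to $\mathbf\Sigma_i$, the $v$ columns in $\cJ_i$, and the $z$ columns outside $\cI_i$. For $\epsilon\in\{0,1\}$, let $\Delta_\epsilon$ be the maximum of $\sum_i h_i(m(i))$ over routings $f$ and vectors $m(i)$ subject to
\begin{equation}
m_v(i)=\beta_i(f),\quad m_z(i)=n_z(i)-\alpha_i(f),\quad \sum_i m_u(i)=\epsilon,\quad \sum_i m_x(i)=n_x-\epsilon .
\label{eq:constraints}
\end{equation}
On $\mathcal A_0$, the number $\Delta_\epsilon$ is then the largest degree of a determinant with $\epsilon$ columns from $B$ and $n_x-\epsilon$ columns from $A-sE$. Clearly $\Delta_0=\Delta$. Thus $\deg\det(sE-A)\le\Delta$ for every feasible SCM, with equality on $\mathcal A_0$. This proves the assertions on regularity and impulse modes.

The $i$-th term of (\ref{eq:delta}) is finite only if $\alpha_i(f)=\beta_i(f)+n_x(i)-n_e(i)$. Under this constraint it is a function $d_i$ of $\beta_i(f)$ alone. If $d_i$ is finite at $\beta<\beta'$, Lemma \ref{lem:exchange} gives
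\[
d_i(\beta)+d_i(\beta')\le d_i(\beta+1)+d_i(\beta'-1).
\]
So the set where $d_i$ is finite is an interval, and $d_i$ is concave there. Give the node $i^+$ the supply $n_x(i)-n_e(i)$. Let an arc $i^-\to i^+$ carry a flow $\beta$ in that interval at the cost $-d_i(\beta)$, and let the link arcs be free of cost with capacities $c(i,j)$. The least cost of an integer flow in this network is $-\Delta$. \done

\pf{Theorem \ref{thm:robust}}
If $\Delta=-\infty$, no feasible SCM gives a regular NDS. Assume therefore that $\Delta$ is finite. By Cramer's rule and the preceding proof, $(sE-A)^{-1}B$ has degree $\Delta_1-\Delta$ on $\mathcal A_0$. If this degree is at most zero, every SCM in the open set $\mathcal A_0$ is robustly causal. If it is positive, no SCM is, because $\mathcal A_0$ is dense. It remains to exclude positive cycles and to prove that $\Delta_1-\Delta=\Lambda$.

Any multiset of arcs of $\mathcal G$ modifies $(f^*,m^*)$ as follows. A forward arc adds one to the corresponding entry of $f^*$, and a backward arc subtracts one. A local arc $g\to g'$ of $\mathbf\Sigma_i$ adds $\chi_g-\chi_{g'}$ to $m^*(i)$. The modified pair satisfies the first two equalities of (\ref{eq:constraints}) exactly when the in-degree equals the out-degree at $i^-$ and at $i^+$. It satisfies the last two exactly when $\epsilon$ arcs leave $\src$ and $\epsilon$ arcs enter $\snk$.

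For consecutive local arcs $g_1\to g_2\to g_3$ of $\mathbf\Sigma_i$, apply Lemma \ref{lem:exchange} to $m^*(i)+\chi_{g_1}-\chi_{g_2}$ and $m^*(i)+\chi_{g_2}-\chi_{g_3}$ at the label $g_1$. The only possible partner is $g_2$, and so
\begin{equation}
\ell_i(g_1,g_2)+\ell_i(g_2,g_3)\le\ell_i(g_1,g_3).
\label{eq:triangle}
\end{equation}
The right side is zero when $g_1=g_3$.

\emph{No positive cycle.} A cycle avoids $\src$ and $\snk$. If a simple cycle has two local arcs of the same subsystem, it is $i^-\to i^+\to i^-$, whose length is nonpositive by (\ref{eq:triangle}). Any other simple cycle modifies $f^*$ into a routing whose value in (\ref{eq:delta}) is $\Delta$ plus the length of the cycle. This length is nonpositive, since $f^*$ is optimal.

\emph{The inequality $\Delta_1-\Delta\le\Lambda$.} Suppose that $\Delta_1$ is finite and is attained by $(f,m)$. If $m(i)\ne m^*(i)$, choose $g$ with $m_g(i)>m^*_g(i)$; it exists because the two vectors have the same coordinate sum. Lemma \ref{lem:exchange} gives a local arc $g\to g'$ with
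\[
h_i(m(i))\le h_i(m(i)-\chi_g+\chi_{g'})+\ell_i(g,g'),
\]
and the new argument is closer to $m^*(i)$. By repetition, we obtain local arcs that modify $m^*(i)$ into $m(i)$ and have total length at least $h_i(m(i))-h_i(m^*(i))$. Add the forward and backward arcs that modify $f^*$ into $f$.

By (\ref{eq:constraints}), the resulting multiset is balanced at all nodes $i^\pm$, with one arc leaving $\src$ and one entering $\snk$. It decomposes into a path from $\src$ to $\snk$ and some cycles. Its total length is at least $\Delta_1-\Delta$, and the cycles are nonpositive. The inequality follows.

\emph{The inequality $\Delta_1-\Delta\ge\Lambda$.} Suppose that $\Lambda$ is finite, and take a longest path with the fewest arcs. It is simple, so it modifies $(f^*,m^*)$ into a routing $f$ and vectors $m(i)$ satisfying (\ref{eq:constraints}) with $\epsilon=1$. It suffices to show, for each $i$, that $h_i(m(i))-h_i(m^*(i))$ is at least the total length of the local arcs of $\mathbf\Sigma_i$ on the path. This is immediate if there is at most one such arc.

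Two of these arcs cannot be consecutive, since (\ref{eq:triangle}) would give a longest path with fewer arcs. The only remaining case is that of exactly two arcs, with four distinct end nodes. They are then the first arc $u\to g$ and the last arc $\bar g\to x$ of the path, where $\{g,\bar g\}=\{v,z\}$. Apply Lemma \ref{lem:exchange} to $m^*(i)+\chi_u-\chi_g$ and $m^*(i)+\chi_{\bar g}-\chi_x$ at the label $u$. The partner is $g$ or $\bar g$, which gives respectively
\[
\ell_i(u,g)+\ell_i(\bar g,x)\le h_i(m(i))-h_i(m^*(i))
\qquad\text{or}\qquad
\ell_i(u,g)+\ell_i(\bar g,x)\le \ell_i(\bar g,g)+\ell_i(u,x).
\]
The first inequality is the required one. Under the second, the part of the path from $g$ to $\bar g$ forms a cycle with the local arc $\bar g\to g$. This cycle is nonpositive, so $\Lambda\le\ell_i(u,x)$. The single arc $\src\to\snk$ of $\mathbf\Sigma_i$ would then be a longest path, contrary to the choice made. \done

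\pf{Theorem \ref{thm:hard}}
Given a vector $\omega$ of $n$ positive integers, it is NP-complete to decide whether $\omega^T\varepsilon=0$ for some $\varepsilon\in\{-1,1\}^n$ \cite{GJ}. Let $q=s^{-1}$ be the unit delay and $\mathbf 1$ the all-ones vector. Put $\Gamma=\diag\{1,2,\dots,n\}$ and $H=qI+q^3\Gamma$.

Build one subsystem with internal signals $v=\col\{v_1,v_2\}$ and $z=\col\{z_1,z_2\}$, each part having dimension $n$. Its external inputs are $u_1\in\mathbb R^n$ and $u_2\in\mathbb R$. Shift registers store the last five samples of $u_1$, $u_2$ and $v_2$. From them and the current inputs, form
\[
z_1=Hu_1+q^4v_2+q^5\mathbf 1u_2,\qquad z_2=u_1,\qquad \eta=v_1-Hv_2-q^4u_1 .
\]
Add states $\xi_0,\dots,\xi_5\in\mathbb R^n$ and $\zeta\in\mathbb R$, governed by
\[
0=\xi_0(t)-\eta(t),\qquad \xi_{k-1}(t+1)=\xi_k(t)\quad(1\le k\le5),\qquad \omega^T\xi_5(t+1)=\zeta(t).
\]
This is a square subsystem of the form (\ref{eq:model}), with integer data of polynomial size and $\Azv=0$.

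For every $\Phi$, the registers form an ordinary state space system that does not depend on the added states. The pencil of the added states is triangular with a constant nonzero diagonal. Hence the NDS is always regular, and the transfer matrices from the inputs to the registers and to $v$ are proper. Since $\xi_k=s^k\eta$ and $\zeta=s^6\omega^T\eta$, the NDS is causal exactly when the transfer matrices to $\eta$ and to $\omega^T\eta$ are $O(q^5)$ and $O(q^6)$, respectively.

Split $\Phi$ into $n\times n$ blocks $\Phi_{kl}$. The transfer matrix from $u_1$ to $\eta$ is
\[
[I\;\;{-H}]\,\Phi\,\col\{H,I\}+O(q^4)
=\Phi_{12}+q(\Phi_{11}-\Phi_{22})-q^2\Phi_{21}+q^3(\Phi_{11}\Gamma-\Gamma\Phi_{22})+O(q^4).
\]
Causality thus forces $\Phi=\diag\{\Xi,\Xi\}$ with $\Xi\Gamma=\Gamma\Xi$, which means that $\Xi$ is diagonal. For such an SCM, $v_2=\Xi u_1$ and $v_1=\Xi z_1$, and substitution gives exactly
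\[
\eta=q^4(\Xi^2-I)u_1+q^5\,\Xi\mathbf 1\,u_2 .
\]
The NDS is then causal if and only if $\Xi^2=I$ and $\omega^T\Xi\mathbf 1=0$. These equations say that $\varepsilon=\Xi\mathbf 1$ solves the given instance. \done

\end{document}
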